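\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\smin}{\ensuremath{s_{\min}}\xspace}
\newcommand{\smax}{\ensuremath{s_{\max}}\xspace}
\newcommand{\scheduling}{\textsc{Speeds\&Scheduling}\xspace}
\newcommand{\sumsched}{\textsc{SUM-sched}\xspace}
\newcommand{\apxsched}{\textsc{APX-sched}\xspace}
\newcommand{\sumdsched}{\textsc{SUM-D-sched}\xspace}
\newcommand{\apxdsched}{\textsc{APX-D-sched}\xspace}

\title{Energy Minimization in DAG Scheduling:\\
An Approximation Proof without Critical Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Executing a task graph on identical speed-scalable cores under a global
deadline requires choosing both speeds and a schedule. Simon, Falk, Megow and
Teich showed that, when speed $s$ costs power $s^\alpha$, an optimal solution of
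a convex program followed by list scheduling uses at most $2^{\alpha-1}$ times
the minimum energy, provided that some optimal schedule never exceeds half of
the maximum speed. Their proof rests on Graham's critical path bound. We obtain
the same guarantee under the same assumption by adding two schedules: one that
ignores the number of cores and one that ignores the precedence constraints. If
both start the tasks in the same order, their sum respects all constraints. The
same decomposition of the starting times gives a one-paragraph deadline proof
for the original algorithm, with Graham's list scheduling and any priority
list. Neither argument uses a path in the graph, an induction or a potential
function. The corresponding guarantee for discrete speeds follows by rounding.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------

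A multiprocessor system-on-chip can save energy by slowing down its cores
whenever the deadline of an application leaves room for it. If the application
is a task graph, the choice of speeds interacts with two kinds of constraints:
a task has to wait for its predecessors, and it has to wait for a core. Each
kind is easy to respect on its own. The work in an approximation proof lies in
respecting both.

The theory of speed scaling goes back to Yao et al.~\cite{yao}. Pruhs et
al.~\cite{pruhs} considered precedence constraints and gave a polylogarithmic
approximation for the makespan under an energy budget. Felber and
Meyerson~\cite{felber} and Bampis et al.~\cite{bampis} reached the ratio
$2-1/m$ on $m$ cores by combining convex programming with Graham's list
scheduling~\cite{graham}. Simon et al.~\cite{simon} carried this method over to
energy minimization under a deadline. Their central result
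\cite[Theorem~3]{simon} is that their algorithm \apxsched has ratio
$2^{\alpha-1}$ whenever an optimal solution stays within half of the maximum
speed.

That proof has two parts. The energy bound is a short scaling argument. The
deadline is delegated to Graham's theorem that a list schedule is no longer
than the average load plus the critical path. The classical proof of this
theorem walks backwards through the schedule to build a path of last-finishing
predecessors, and shows that this path covers all times at which a core is
idle. The length of the path is then bounded by summing constraints of the
convex program. The other standard proof, used in~\cite{felber}, splits the time
axis into fully busy and partly idle intervals and bounds the growth of a
potential function on the latter. This suggests two questions.

\begin{itemize}
\item {\bf Does the guarantee require any analysis of idle time?}
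\item {\bf Can the original algorithm be analyzed without building a path or a
potential?}
\end{itemize}

Our contribution is to answer both by writing starting times as $a_j+b_j$,
where $a$ and $b$ are \emph{nondecreasing} sequences. Here $a_j$ is the starting
time proposed by the convex program, and the tasks are sorted by it. For the
first question, we let $b_j$ be the starting time of task $j$ under plain load
balancing, with all arcs deleted. Then $a+b$ is already a feasible schedule,
for the sole reason that a sum of two nonnegative numbers is at least as large
as each of them (Theorem~\ref{thm:sum}). No analysis of idle time is left. For
the second question, we let $b_j$ be the largest delay among the first $j$ tasks
in the list schedule. This proves \cite[Theorem~3]{simon} itself, for every
priority list (Theorem~\ref{thm:apx}). The two proofs are independent of each
other and invoke no outside result. Both keep the assumption of~\cite{simon} on
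the optimal speeds.

Several ingredients are borrowed. The convex program, the scaling argument and
the rounding of speeds are taken from~\cite{simon}, which builds on
\cite{bampis,aupy}. The least-loaded rule is Graham's. So is the observation,
used for Theorem~\ref{thm:apx} only, that a waiting task certifies that all
cores are busy. Following a schedule for unlimited processors in its own order
is the idea of Brent's level-by-level simulation of unit tasks~\cite{brent}, and
Munier et al.~\cite{munier} order general tasks by the solution of a
relaxation. Closest to our delays $b_j$ are the potential of~\cite{felber},
which measures progress against the relaxed schedule, and the recent work of
Jansen and Ohnesorge~\cite{jansen}, who make room for a job by postponing all
later starts of a nominal schedule. We are not aware of an earlier use of the
sum $a+b$, although an observation this elementary may have been made before.

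%--------------------------------------------------------------------
\section{Formal problem definition and notation}
%--------------------------------------------------------------------

We study the \scheduling problem of~\cite{simon}. The input consists of a
directed acyclic graph $G=(V,E)$ on $n$ tasks with weights $w_j\ge0$, a number
$m$ of identical cores, a deadline $D>0$ and speed limits $0<\smin\le\smax$. At
speed $s_j\in[\smin,\smax]$, task $j$ has duration $x_j=w_j/s_j$ and consumes
the energy
\[
  w_js_j^{\alpha-1}=w_j^\alpha/x_j^{\alpha-1},
\]
where $\alpha\ge1$ is a constant. A task of weight zero has duration and energy
zero.

A schedule gives each task $j$ a speed, a core and a starting time $S_j\ge0$.
The task occupies its core during $[S_j,S_j+x_j)$. The schedule is
\emph{feasible} if tasks on the same core do not overlap, $S_i+x_i\le S_j$ for
every arc $(i,j)\in E$, and all tasks end by time $D$. A $\rho$-approximation
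returns a feasible schedule whose total energy is at most $\rho$ times the
minimum.

As in~\cite{simon}, the algorithms start from an optimal solution of a convex
program. If a numerical solver supplies a feasible point within a factor
$1+\varepsilon$ of the optimum instead, every ratio below is multiplied by
$1+\varepsilon$ and the deadline is still met exactly. All other steps clearly
take polynomial time.

%--------------------------------------------------------------------
\section{Continuous speeds}
%--------------------------------------------------------------------

In this section every speed in $[\smin,\smax]$ is available. We treat two
algorithms that select their speeds in the same way: (1) \sumsched, which
writes the starting times down directly, and (2) the algorithm \apxsched
of~\cite{simon}.

\subsection{Selecting the speeds}

Both algorithms solve the following convex program and give task $j$ the
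duration $x_j$. It is the program of~\cite{simon}, written with starting times
$a_j$ in place of completion times $a_j+x_j$.
\begin{align}
\min\quad & \sum_{j\in V} w_j^\alpha/x_j^{\alpha-1} \notag\\
\text{s.t.}\quad & \sum_{j\in V}x_j\le mD/2, \label{eq:vol}\\
& 0\le a_j \ \text{ and }\ a_j+x_j\le D/2, && \forall j\in V, \label{eq:end}\\
& a_i+x_i\le a_j, && \forall (i,j)\in E, \label{eq:arc}\\
& w_j/\smax\le x_j\le w_j/\smin, && \forall j\in V. \label{eq:speed}
\end{align}

\begin{lemma}\label{lem:energy}
If some feasible schedule has energy $\mathcal E$ and no speed above $\smax/2$,
then the program is feasible and its optimum is at most
$2^{\alpha-1}\mathcal E$.
\end{lemma}

\begin{proof}
Halve all starting times and durations. The result fits on $m$ cores within
$[0,D/2]$ and respects the arcs, which gives \eqref{eq:vol}--\eqref{eq:arc}.
Every speed doubles, so \eqref{eq:speed} holds and the energy becomes
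$2^{\alpha-1}\mathcal E$.
\end{proof}

It remains to schedule the durations $x_j$ feasibly. We number the tasks so
that
\begin{equation}\label{eq:order}
  a_1\le a_2\le\dots\le a_n,
\end{equation}
breaking ties by a topological order. By~\eqref{eq:arc}, every arc $(i,j)$ then
has $i<j$.

\subsection{\texorpdfstring{\sumsched}{SUM-sched}}

The \emph{load} of a core is the total duration of the tasks assigned to it so
far; idle time is not counted. For $j=1,\dots,n$, the algorithm \sumsched
assigns task $j$ to a core of smallest load. If $b_j$ is this load before $j$ is
added, the task starts at time
\[
  S_j=a_j+b_j .
\]

\begin{theorem}\label{thm:sum}
Suppose that some optimal solution has no speed above $\smax/2$. Then \sumsched
returns a feasible schedule with at most $2^{\alpha-1}$ times the minimum
energy.
\end{theorem}

\begin{proof}
The smallest load never decreases, and it is at most the average load. Thus
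$0=b_1\le\dots\le b_n\le D/2$ by~\eqref{eq:vol}. For $i<j$, both brackets in
\[
  S_j-S_i=(a_j-a_i)+(b_j-b_i)
\]
are therefore nonnegative. The first is at least $x_i$ if $(i,j)$ is an arc, and
the second is at least $x_i$ if $i$ and $j$ share a core. In either case, $i$
has ended when $j$ starts. Finally, $S_j+x_j=(a_j+x_j)+b_j\le D/2+D/2$. The
schedule is thus feasible, and Lemma~\ref{lem:energy} bounds its energy.
\end{proof}

\subsection{\texorpdfstring{\apxsched}{APX-sched}}

The algorithm \apxsched applies Graham's list scheduling to the durations
$x_j$. Call a task \emph{ready} once all its predecessors have ended. Whenever a
core is free and some ready task has not started, the first such task in an
arbitrary priority list starts on that core. All we use is that every core is
busy as long as a ready task is waiting.

If the makespan $C$ satisfies $0<C<D$, the algorithm ends by multiplying the
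starting times by $D/C$ and the speeds by $C/D$. We let no speed drop below
\smin, a point left implicit in~\cite{simon}. Each task stays inside its
stretched interval and no speed increases. This step therefore preserves
feasibility and cannot raise the energy, so we may disregard it.

\begin{theorem}[{Simon et al.~\cite[Theorem~3]{simon}}]\label{thm:apx}
Suppose that some optimal solution has no speed above $\smax/2$. Then, for every
priority list, \apxsched returns a feasible schedule with at most
$2^{\alpha-1}$ times the minimum energy.
\end{theorem}

\begin{proof}
Let $S_j$ be the starting times of the list schedule. Put $b_0=0$ and
\[
  b_j=\max(b_{j-1},\,S_j-a_j),\qquad I_j=[\,a_j+b_{j-1},\ a_j+b_j\,).
\]
By~\eqref{eq:order}, the intervals $I_1,\dots,I_n$ are disjoint, and their total
length is $b_n$. A predecessor $i$ of $j$ ends by time
$a_i+x_i+b_i\le a_j+b_{j-1}$, and if $I_j$ is nonempty, then $S_j=a_j+b_j$. So
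$j$ is ready and waiting throughout $I_j$, and all $m$ cores are busy there.
Hence $mb_n\le\sum_jx_j\le mD/2$, and every task $j$ ends by time
$(a_j+x_j)+b_n\le D$. Lemma~\ref{lem:energy} bounds the energy.
\end{proof}

The numbering~\eqref{eq:order} appears only in this analysis. It need not agree
with the priority list or with the order in which the tasks actually start.

\subsection{A remark on the description of list scheduling}

Simon et al.\ name Graham's algorithm and use his bound, but they paraphrase it
as going through the tasks in an arbitrary topological order and appending each
to the core that currently finishes first. Read literally, this is a different
rule, because it can leave a core idle while a ready task waits.

The literal rule can miss the deadline. Take $m=3$, $D=10$, $\smin=1/2$,
$\smax=1$ and three disjoint chains of five tasks of weight one. Running each
chain on its own core at speed $1/2$ is optimal, and \eqref{eq:vol} and
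\eqref{eq:speed} force $x_j=1$ for all $j$. List the chains one after another.
The cores finish at times $3,4,5$ after the first chain and at times $6,7,8$
after the second. The third chain then ends at time $11$, although all tasks
run at full speed.

In the order~\eqref{eq:order}, however, the literal rule is correct, and the
proof of Theorem~\ref{thm:apx} applies. We only have to check again that all
cores are busy during a nonempty interval $I_j$. In this case $S_j$ is positive
and later than the end of every predecessor of $j$. So, when $j$ is placed,
every core holds a task $i<j$ that ends no earlier than $S_j$. This task starts
by time $a_i+b_i\le a_j+b_{j-1}$ and therefore runs throughout $I_j$.

%--------------------------------------------------------------------
\section{Discrete speeds}
%--------------------------------------------------------------------

Now each task must run at one of the speeds $0<v_1<\dots<v_k$, where $k\ge2$.
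Let $r=\max_i v_{i+1}/v_i$. We solve the convex program with $\smin=v_1$ and
$\smax=v_k$ and round every speed up to the nearest available one. The
algorithm \apxdsched of~\cite{simon} then applies Graham's list scheduling. We
write \sumdsched for the variant that schedules the new durations as \sumsched
does. For \apxdsched, the following statement is \cite[Theorem~7]{simon}.

\begin{theorem}\label{thm:discrete}
Suppose that some optimal solution has no speed above $v_k/2$. Then \sumdsched
and \apxdsched both return a feasible schedule with at most $(2r)^{\alpha-1}$
times the minimum energy.
\end{theorem}

\begin{proof}
Rounding can only shorten the durations, so \eqref{eq:vol}--\eqref{eq:arc} still
hold with the same $a_j$. The feasibility proofs above use no other constraint.
Each speed grows by a factor of at most $r$, so the energy is at most
$r^{\alpha-1}$ times the optimum of the program. Applying
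Lemma~\ref{lem:energy} to the optimal solution finishes the proof.
\end{proof}

Lemma~\ref{lem:energy} does not need the speeds of the reference schedule to be
discrete. The bound therefore also holds against every feasible schedule with
speeds in the interval $[v_1,v_k/2]$.

%--------------------------------------------------------------------
\section{Conclusions}
%--------------------------------------------------------------------

We have reproved the approximation guarantees of Simon et al.\ for \scheduling,
with the same ratios and the same assumption that an optimal solution stays
within half of the maximum speed. The energy argument is unchanged; what has
been removed is the appeal to the critical path bound. Once the tasks are sorted
by their starting times in the relaxation, precedence constraints and core
conflicts can be resolved separately and the two solutions added. It would be
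interesting to know whether such a separation is also possible with
communication delays or heterogeneous cores.

\end{document}
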